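# COMPUTING STATIONARY POINTS IN FIXED DIMENSION WITHOUT FOLLOWING THE PATH

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Let $\mathcal X=\{x: Ax\le a\}$ be a nonempty set in $R^n$ and let $F(x)=Cx+c$. A point $x$ of $\mathcal X$ is *stationary* for $(F,\mathcal X)$ if $(y-x)\cdot F(x)\ge0$ for every $y$ in $\mathcal X$.

Eaves [12] takes a point $x^0$ of $\mathcal X$ and inequalities $Bx\le b$ whose only solution in $\mathcal X$ is $x^0$, and puts
$$\mathcal X_\theta=\{x\in\mathcal X: Bx\le b+\theta e\},\qquad e=(1,\dots,1).$$
His theorem is that complementary pivoting computes, in finitely many steps, a piecewise linear map $(X,\Theta)$ on $[0,\infty)$ with $X(0)=x^0$, $\Theta(0)=0$, $\Theta\ge0$, $\Theta(\rho)\to\infty$, and $X(\rho)$ stationary for $(F,\mathcal X_{\Theta(\rho)})$. We call any such map a *path*. Its last piece yields a stationary point of $(F,\mathcal X)$ or a certain ray.

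We find the worst-case cost of a path in each fixed dimension $n\ge4$. We also show that, if $n$ is even or $C$ is symmetric, an unbounded piece that serves the same purpose costs less than a path, and less than a list of the faces of $\mathcal X$.

Throughout, $n\ge2$ is fixed, $k=\lfloor n/2\rfloor$, and $m$ is the number of rows of $A$ and $B$ together. Arithmetic operations and comparisons have unit cost, and constants may depend on $n$.

**Theorem 1:** One can compute $x^*$, $\bar x$ and $\theta^*\ge0$ such that $x^*+r\bar x$ is stationary for $(F,\mathcal X_{\theta^*+r})$ for all $r\ge0$,

(a) for arbitrary $C$, deterministically, in $O(m\log m+m^{\lceil n/2\rceil-1})$ operations;

(b) for symmetric $C$ and $n\ge4$, by a randomized algorithm that never errs, in an expected $O(m^{(k+1)/2}\log m)$ operations. ☒

**Corollary:** Under the same hypotheses and within the same bounds, one can compute a stationary point of $(F,\mathcal X)$, or else a ray $\{x^*+r\bar x:r\ge0\}$ in $\mathcal X$ on which $\bar x\cdot F$ is negative. ☒

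**Theorem 2:** (a) If $B$ has a bounded number of rows, a path can be computed in $O(m\log m+m^k)$ operations.

(b) For each integer $M\ge2$ there are a polytope $\mathcal X$ with at most $k(M+3)+3$ inequalities, a map $F$ with $C$ symmetric, and a point $x^0$ such that, for every choice of $(B,b)$, every path has at least $(M^k-1)/4$ pieces. ☒

No nondegeneracy or monotonicity is assumed, and $\mathcal X$ may be unbounded or contain lines. If $x^0$ and $(B,b)$ are not supplied, a linear program gives $x^0$, and the $2n$ inequalities $\pm(x-x^0)\le0$ will serve. The piece in Theorem 1 need not be joined to $x^0$ by a path. The data in Theorem 2(b) have on the order of $M^k$ binary digits, so that result concerns arithmetic operations and not bit complexity.

Later pivoting methods, such as those of Cao and Ferris [5] and Kim, Huber and Ferris [16], treat wider classes of matrices but give no smaller worst-case count. The best earlier bound we know for indefinite $C$, symmetric or not, is $O(m\log m+m^k)$. It comes from testing all faces after listing them by Chazelle's algorithm [6]. Ignoring logarithms, the exponents of $m$ compare as follows.

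| $n$ | 4 | 5 | 6 | 7 | 8 | 20 |
|---|---|---|---|---|---|---|
| listing faces, or writing a path | 2 | 2 | 3 | 3 | 4 | 10 |
| Theorem 1, arbitrary $C$ | 1 | 2 | 2 | 3 | 3 | 9 |
| Theorem 1, symmetric $C$ | 1 | 1.5 | 2 | 2 | 2.5 | 5.5 |

For $n\le3$, and for odd $n$ with nonsymmetric $C$, we do not improve on listing faces. When $n$ is part of the input the problem is PPAD-hard [9], and it is CLS-hard for symmetric $C$ [14].

Several ideas are borrowed. Bisection guided by a count on the boundary is used for Brouwer fixed points by Chen and Deng [8]. Pruning constraints is due to Megiddo [19], and cutting space by means of a sample to Clarkson [10]. The closest precedent for Theorem 1(a) is the ham-sandwich algorithm of Lo, Matoušek and Steiger [17], which prunes while preserving a parity. Theorem 1(b) combines Aldous's random start [1], applied to P-matrix complementarity in [15], with arguments of Seidel [22] and Clarkson [11]. Lemke–Howson paths that are long for every starting label appear in [21]. Our example follows Bach, Disser, Huiberts and Mosis [3] in using a polytope with a parabolic shadow, and its folding is in the spirit of [2, 4]. The bound in [3] is for active-set methods, whereas our paths may cross the interior and need not be monotone.

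## 2. ALGORITHM

This section gives the algorithm of Theorem 1(a). Its two subroutines are in Section 3, and Section 4 modifies it for symmetric $C$. Theorem 2 is proved in Section 5 and Appendix 2.

Write $T_j(\mu)=\mu\log\mu+\mu^{\lfloor j/2\rfloor}$. We use three known facts about $\mu$ inequalities or hyperplanes in a fixed dimension $j$.

* **(F1)** A linear program, including one with a lexicographic objective, can be solved in $O(\mu)$ operations [7, 19].
* **(F2)** A simple polytope has $O(\mu^{\lfloor j/2\rfloor})$ vertices. They can be listed, with their sets of tight rows, in $O(T_j(\mu))$ operations [6].
* **(F3)** For fixed $\eta>0$, one can find in $O(\mu)$ operations a subset of the hyperplanes, of bounded size, with this property: two points strictly separated by more than $\eta\mu$ of the hyperplanes are strictly separated by one in the subset [7, 18].

These algorithms are deterministic. They need from the data only the signs of polynomials of bounded degree in boundedly many entries, so they can be run on symbolically perturbed data [13].

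Put
$$D=\begin{pmatrix}A\\B\end{pmatrix},\qquad d=\begin{pmatrix}a\\b\end{pmatrix},\qquad g=\begin{pmatrix}0\\e\end{pmatrix},$$
so that $\mathcal X_\theta=\{x:Dx\le d+\theta g\}$. Zero rows are discarded. Since $\mathcal X_0$ is a point, $Dx\le0$ implies $x=0$.

**Step One** is to perturb the data. Take $\omega$ large, then $\varepsilon>0$ small, then $\delta>0$ small. Replace $c_j$ by $c_j+\delta^j$ for $j=1,\dots,n$, and put
$$d'_i=d_i+\varepsilon^i+\delta^{n+i},\qquad P=\{x:Dx\le d'+\omega g\}.$$
Let $h_i$ be the hyperplane $D_ix=d_i+\varepsilon^i+\omega g_i$. ☒

Until Step Four, $c$ and $F$ denote the perturbed data. The polytope $P$ contains $x^0$ and lies in the interior of the cube $K=[-\omega^2,\omega^2]^n$. No $n+1$ of the $h_i$ share a point, since a dependence among their normals would make a nonzero polynomial in $\varepsilon$ vanish.

The algorithm will introduce further hyperplanes, called *cuts*. The $t$-th cut has the form $w\cdot x=\alpha+\delta^{n+m+t}$, where $w\ne0$ and $\alpha$ do not involve $\delta$. Only finitely many cuts and systems of equations can arise, so for small $\delta$ we have the following.

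**(G)** *Suppose that a system of linear equations has a matrix free of $\delta$, and that each right-hand side is perturbed by its own power of $\delta$. If the system is solvable, its rows are independent.*

Indeed, a dependence would make a nonzero polynomial in $\delta$ vanish.

The three parameters are handled as symbols. Each sign we need is that of a polynomial in them with boundedly many terms. It is read in $O(1)$ operations from the term with the least power of $\delta$, then the least power of $\varepsilon$, then the greatest power of $\omega$. Any finite number of these answers are correct for real values $\omega>\omega_0$, $0<\varepsilon<\varepsilon_0(\omega)$, $0<\delta<\delta_0(\omega,\varepsilon)$. In the proofs we therefore regard the parameters as real numbers.

Let $Q=\{x:Ex\le\beta\}$ be a nonempty intersection of $P$ with closed sides of distinct cuts. By (G) the rows tight at a point are independent, so $Q$ is simple. Call $x\in Q$ *critical* if, for some set $I$ of rows and some $\lambda$,
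$$E_Ix=\beta_I,\qquad Cx+E_I^T\lambda=-c.\tag{1}$$
By Farkas's lemma, $x$ is stationary on $Q$ exactly when this holds with $\lambda\ge0$. At a critical point, (G) shows that the square system (1) is nonsingular. It also shows that no row outside $I$ is tight and no $\lambda_i$ is zero, since either event would give a solvable system with more equations than unknowns.

**Lemma 1:** $(F,Q)$ has an odd number of stationary points. ☒

This classical fact is proved in Appendix 1.

A *region* $R$ is an intersection of $K$ with closed sides of distinct cuts. Let $\nu(R)$ be the number of stationary points of $(F,P)$ in $R$. By (G) none of these points lies on a cut, so $\nu$ is additive when a cut divides a region. We maintain a region $R$ and a set $J$ of rows of $D$ such that
$$\nu(R)\text{ is odd, and every inequality of }P\text{ outside }J\text{ is strict on }R.\tag{2}$$
By Lemma 1 we may begin with $R=K$ and $J=\{1,\dots,m\}$.

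**Step Two** is repeated while $|J|>4n(n+1)$. Select a bounded number of cuts. Divide $R$ by each in turn, keeping the side on which $\nu$ is odd. Then delete at least half of $J$, preserving (2). ☒

Section 3 shows how to do this in $O(t\,T_{n-1}(|J|+t))$ operations, where $t$ is the number of cuts made by the end of the round. In round $s=0,1,\dots$ we have $|J|\le m2^{-s}$ and $t=O(s+1)$. The total cost is therefore of order
$$\sum_{0\le s\le\log_2m}(s+1)\,T_{n-1}(m2^{-s}+s+1)=O(T_{n-1}(m)).$$

**Step Three** is to solve (1) for $P$ and each $I\subseteq J$ for which the system is nonsingular, and to retain a set $I$ giving $x\in P$ and $\lambda\ge0$. ☒

Such an $I$ exists by (2), and $|I|\le n$. The step takes $O(m)$ operations.

**Step Four** is to return to the original $c$ and $d$. Let $Z$ be the polyhedron of all $(x,\lambda,\theta)$ satisfying
$$Dx\le d+\theta g,\quad D_Ix=d_I+\theta g_I,\quad Cx+D_I^T\lambda=-c,\quad\lambda\ge0,\quad\theta\ge0.\tag{3}$$
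Compute a point $(x^*,\lambda^*,\theta^*)$ of $Z$ and a recession direction of the form $(\bar x,\bar\lambda,1)$. ☒

To see that these exist, fix $\theta=\omega$. The pairs $(c,d)$ for which (3) is solvable form a projection of a polyhedron, hence a closed set. This set contains the perturbed data. Letting $\delta\to0$ and then $\varepsilon\to0$ shows that it contains the original data. Thus $Z$ has a point with $\theta=\omega$ for every large $\omega$, and so has the required direction. By (F1), two linear programs in at most $2n+1$ variables execute the step in $O(m)$ operations.

System (3) says that $x$ is stationary on $\mathcal X_\theta$. Since $\lfloor(n-1)/2\rfloor=\lceil n/2\rceil-1$, Theorem 1(a) follows.

For the Corollary, suppose first that $\lambda^*\cdot g_I=0$. Then only rows of $A$ carry positive multipliers, and $x^*$ is stationary on $\mathcal X$. Otherwise, since $D_I\bar x=g_I$ and $\bar\lambda\ge0$,
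$$\bar x\cdot F(x^*+r\bar x)=-(\lambda^*+r\bar\lambda)\cdot g_I\le-\lambda^*\cdot g_I<0\qquad(r\ge0).$$

## 3. SELECTING THE SIDES AND THE CUTS

We first record a consequence of (F2). Name each nonempty face of a simple polytope by its set $I$ of tight rows. These sets are exactly the subsets of the tight sets of vertices. Call $i\notin I$ a *bounding row* of $I$ if $I\cup\{i\}$ also names a face. A point in the affine hull of a face belongs to the face exactly when it satisfies the bounding rows.

Each vertex gives boundedly many pairs $(I,i)$, and radix sorting removes repetitions. Hence, in dimension $j$, all faces and their bounding rows can be listed in $O(T_j(\mu))$ operations. Within the same bound we can test one point per face for membership.

**Selecting a side:** Let $R'$ be a part of $R$ defined by $t$ cuts, and put $Q=P\cap R'$. By (2), $Q$ is described by the rows in $J$, the cuts, and the facets of $K$. The last are never tight. If $Q$ is empty, which (F1) detects, then $\nu(R')=0$.

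Otherwise let $\gamma$ be the number of stationary points of $(F,Q)$ lying on at least one cut. Near a point of $Q$ lying on no cut, the sets $P$ and $Q$ coincide. By convexity, such a point is stationary on $Q$ exactly when it is stationary on $P$. Thus $(F,Q)$ has $\nu(R')+\gamma$ stationary points, and Lemma 1 gives
$$\nu(R')\equiv1+\gamma\pmod2.\tag{4}$$

The intersection of $Q$ with a cut is empty or is a simple polytope of dimension $n-1$. List its faces. Regarding each as a face $I$ of $Q$, solve (1) if it is nonsingular, and test $\lambda\ge0$ and the bounding rows. Count each successful face under the first cut containing it. This gives $\gamma$ in $O(t\,T_{n-1}(|J|+t))$ operations. ☒

Thus only faces lying in a cut are ever listed, which is the source of the saving.

**Selecting the cuts:** Apply (F3) to $\{h_i:i\in J\}$ with $\eta=1/(2n(n+1))$. The resulting hyperplanes divide $K$ into boundedly many $n$-dimensional polytopes. Triangulate each, using only its own vertices. Let $\mathcal H$ be the set of facet hyperplanes of all these simplices. The cuts of the round are the members of $\mathcal H$, each shifted by its own power of $\delta$. They are formed from boundedly many rows and do not involve earlier cuts, so algebraic degrees do not grow from round to round.

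Let $\Delta$ be one of the closed simplices. A hyperplane $h_i$ meeting $\Delta$ either contains a vertex of $\Delta$ or strictly separates two of its vertices. No hyperplane of the subset given by (F3) strictly separates two of them. Hence the number of $i\in J$ for which $h_i$ meets $\Delta$ is at most
$$n(n+1)+\binom{n+1}{2}\eta|J|\le|J|/2.\tag{5}$$
☒

**Deleting rows:** After the sides have been chosen, let $\hat R$ be the intersection of $K$ with the corresponding closed sides of the unshifted members of $\mathcal H$. As $\delta\to0$, every limit of points of $R$ lies in $\hat R$. Since $R$ is nonempty and $K$ is compact, $\hat R$ is nonempty.

Take a relative interior point $p$ of $\hat R$ and a simplex $\Delta$ containing $p$. The set $\hat R$ lies on one closed side of each facet hyperplane $H$ of $\Delta$. If $p\in H$, then $\hat R\subseteq H$. If $p\notin H$, that side is the one containing $\Delta$. Therefore $\hat R\subseteq\Delta$.

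If $h_i$ misses $\Delta$, then by compactness the $i$-th hyperplane of $P$ misses $R$ for small $\delta$. Since $R$ is convex and meets $P$, the $i$-th inequality is strict on $R$. Delete all such $i$ from $J$. This takes $O(|J|)$ operations, preserves (2), and by (5) removes at least half of $J$. ☒

## 4. SYMMETRIC MATRICES

Now let $C$ be symmetric and $k\ge2$. Then $F$ is the gradient of $f(x)=\frac12x\cdot Cx+c\cdot x$. We retain Steps One and Four and find a stationary point of $(F,P)$ in another way.

A *query* specifies an affine subspace $L$. It asks for the lexicographically least and greatest points of $P\cap L$, with their tight rows, or for a report that $P\cap L$ is empty. Taking $L$ to be a point tests membership, and taking it to be a line performs a ratio test. Theorem 1(b) follows from the next two lemmas.

**Lemma 2:** A stationary point of $(F,P)$ can be found with an expected $O(m^{k/2})$ queries and other operations.

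**Proof:** We first show that $O(1)$ queries lead from a nonstationary critical point $x$ to a critical point with smaller $f$. In (1) some $\lambda_i$ is negative. Choose $w$ with $D_iw=-1$ and $D_{I\setminus\{i\}}w=0$. This is a feasible direction, and $F(x)\cdot w=\lambda_i<0$. Minimizing $f$ in this direction within $P$ gives a point $y$ with $f(y)<f(x)$.

Let $V$ be the null space of the rows tight at $y$. There are two cases.

* If $C$ is positive definite on $V$, or $V=\{0\}$, the minimizer of $f$ on $y+V$ solves (1). If it is in $P$, it is the desired critical point. If not, move toward it until a new row becomes tight.
* Otherwise choose $w\ne0$ in $V$ with $w\cdot Cw\le0$ and $F(y)\cdot w\le0$. Move along $w$ until a new row becomes tight, as one must since $P$ is bounded.

Repeat from the new point. These moves do not increase $f$, and at most $n$ rows can be tight, so a critical point is reached in at most $n+1$ of them. We recompute it from (1), which keeps algebraic degrees bounded.

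Next we choose a good start. For a set $S$ of $k$ rows, query the subspace on which they are tight, obtaining at most two vertices of $P$. Let $\Gamma(S)$ be the set of critical points whose tight rows are all tight at one of these vertices. It has at most $2^{n+1}$ members and is found with $O(1)$ queries.

Every critical point lies in some $\Gamma(S)$. To see this, take a vertex $z$ of its face. Each of the $n$ edges leaving $z$ releases one tight row, and is lexicographically increasing or decreasing. One of the two kinds has at most $k$ members. Let $S$ consist of $k$ rows tight at $z$, including all those released by edges of that kind. On the face $S$ every edge leaving $z$ is of the other kind, so $z$ is the least or greatest point of that face.

Put $N=\binom mk$ and $\tau=\lceil\sqrt N\rceil$. Draw $\tau$ sets $S$ independently and uniformly. Among the critical points so found and one vertex of $P$ (every vertex is critical), take one with least $f$. Descend from it until a stationary point is reached.

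Let $\phi(S)$ be the minimum of $f$ on $\Gamma(S)$, or $+\infty$ if this set is empty. Let $W$ count the sets $S$ for which $\phi(S)$ is below all the sampled values. If $W\ge j$, the sample missed the first $j$ sets in order of $\phi$. Hence
$$\mathbb E\,W\le\sum_{j=1}^N(1-j/N)^\tau\le\frac N{\tau+1}.$$
At most $2^{n+1}W$ critical points have smaller $f$ than the start, so the expected number of descents is $O(\sqrt N)$. ☒

**Lemma 3:** After an expected $O(m^{(k+1)/2}\log m)$ operations of preparation, each query can be answered in $O(\sqrt m\log m)$ operations.

**Proof:** Perturb the facets of $K$ as cuts. Draw $\lceil\sqrt m\rceil$ inequalities of $P$ independently and uniformly, and let $P'$ be the simple polytope they define in this cube. Put $\Lambda=(n+1)\sqrt m\ln(m+2n)$.

A point violating more than $\Lambda$ rows lies in $P'$ with probability at most $(m+2n)^{-n-1}$. There are at most $(m+2n)^n$ possible vertices. So, with probability at least $1/2$, no vertex of $P'$ violates more than $\Lambda$ rows.

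Compute the graph of $P'$ by (F2). The vertices violating a given row form a connected subgraph, since each has an increasing edge path to the face on which that row is maximal. For each row, find such a vertex by (F1), if there is one, and search the subgraph. This produces, for each vertex, the list of rows it violates. If a list grows beyond $\Lambda$, begin again with a new sample. Each attempt costs $O(m^{3/2}+m^{k/2}\Lambda)$, which is within the stated bound.

Given $x\in P'$, we can find at most $n+1$ vertices of $P'$ whose convex hull contains $x$ in $O(\sqrt m)$ operations. Take a vertex of the smallest face containing $x$, continue the ray from that vertex through $x$ to a smaller face, and repeat. By (G), an unsampled row is tight at no vertex of $P'$. So if it is violated or tight at $x$, it is on the list of one of these vertices. All rows violated or tight at $x$ are thus found in $O(\Lambda)$ operations.

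To find the least point of $P\cap L$, begin with the inequalities of $P'$. Find their least solution $x$ in $L$ by (F1), adjoin all rows violated by $x$, and repeat. Stop when there is no solution or no violated row. By Helly's theorem, some fixed set of at most $n+1$ rows gives, with $L$ and the cube, the same answer as all the rows. If $x$ satisfies this set, it is the answer. Every round but the last therefore adjoins a new member of the set. There are at most $n+2$ rounds, each costing $O(\Lambda)$. The greatest point is found in the same way. ☒

## 5. EXAMPLE

Here we prove Theorem 2(b). Let $n=2k$. For odd $n$, add a coordinate confined to $[0,1]$ that plays no other role.

Put $r_i=2^{M^{i-1}}$ and $U=r_{k+1}=2^{M^k}$. The variables are $u,p_1,\dots,p_k,q_1,\dots,q_{k-1}$, and $q_k$ denotes the constant $1$. Define $\mathcal X$ by $u\ge1$ and, for $i=1,\dots,k$ and $j=0,\dots,M$,
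$$q_i\le p_i\le r_{i+1}^2q_i,$$
$$r_i^{-j}p_i+r_i^{j}q_i\ge\begin{cases}2u,&i=1,\\ p_{i-1}+q_{i-1},&i>1,\ j\text{ even},\\ r_i^{-1}p_{i-1}+r_iq_{i-1},&i>1,\ j\text{ odd}.\end{cases}\tag{6}$$
These are $k(M+3)+1$ inequalities. They imply $p_i,q_i\ge0$, and those with $j=0$ give
$$2\le2u\le p_1+q_1\le\dots\le p_k+q_k\le U^2+1.$$
So $\mathcal X$ is bounded, and all $p_i$ and $q_i$ are positive.

Write $p_i=y_i\exp(s_i)$, $q_i=y_i\exp(-s_i)$ and $l_i=\ln r_i$. The bounds on $p_i/q_i$ become $0\le s_i\le Ml_i=l_{i+1}$. In its three cases, (6) says that $y_i\cosh(s_i-jl_i)$ is at least
$$u,\qquad y_{i-1}\cosh s_{i-1},\qquad y_{i-1}\cosh(l_i-s_{i-1}).$$
The number $s_i$ lies between two consecutive members of $0,l_i,\dots,Ml_i$. Let $\sigma_i$ be its distance from the even multiple, so that $l_i-\sigma_i$ is its distance from the odd one. Put $v=p_k=y_k^2$. We need two properties.

(i) *Every point of $\mathcal X$ has $v\ge\frac89u^2$.* For $i>1$, either $s_{i-1}\ge\sigma_i$ or $l_i-s_{i-1}\ge l_i-\sigma_i$. The inequality for the corresponding multiple gives $y_i\ge y_{i-1}$. For $i=1$, the nearest multiple gives $y_1\cosh(\frac12\ln2)\ge u$, and $\cosh^2(\frac12\ln2)=\frac98$.

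(ii) *For each $u\in[1,U]$ there is a point of $\mathcal X$ with this $u$ and with $v=u^2$.* Take all $y_i=u$ and $s_k=\ln u$, and then $s_{i-1}=\sigma_i$ for $i=k,\dots,2$.

Let $F$ be the gradient of $v-2u^2$, and let $x^0=(1,\dots,1)$, the point given by (ii) for $u=1$. Whatever $(B,b)$ may be, $x^0$ belongs to $\mathcal X_\theta$ for all $\theta\ge0$. So every point $x$ of a path satisfies $(x^0-x)\cdot F(x)\ge0$, which reads $v\le(2u-1)^2$. With (i), the path is confined to
$$\tfrac89u^2\le v\le4u^2.\tag{7}$$

Suppose that a segment satisfying (7) runs from $u=u_1$ to $u=\kappa u_1$, with $\kappa>2$. Interpolating the lower bounds at its ends shows that $v\ge\frac89(\kappa+2)u_1^2$ at the point where $u=2u_1$. The upper bound there is $16u_1^2$, so $\kappa\le16$. Each piece thus multiplies $u$ by at most $16$.

Since $\mathcal X$ is bounded and $\Theta\to\infty$, the path reaches a stationary point $x$ of $(F,\mathcal X)$. If $u\le U/2$ at $x$, then (ii) supplies a point $x'$ with $(u',v')=(2u,4u^2)$. But then $(x'-x)\cdot F(x)=-v<0$, a contradiction. So the path takes $u$ from $1$ to more than $U/2$, and has at least $\log_{16}(U/2)=(M^k-1)/4$ pieces. ☒

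## APPENDIX 1: AN ODD NUMBER OF STATIONARY POINTS

We prove Lemma 1 for any nonempty polytope $Q$ whose data satisfy (G), using the normal map of [20]. Let $\pi$ be the Euclidean projection on $Q$, and put
$$\Phi(z)=F(\pi z)+z-\pi z.$$
The zeros of $\Phi$ correspond one to one with the stationary points, by $x=\pi z$ and $z=x-F(x)$. They are finite in number, since (1) allows at most one for each face. As $\Phi(z)-z$ is bounded, $\Phi$ has degree one at $0$ on a large ball.

A zero has the form $z=x+E_I^T\lambda$, with $\lambda>0$ and $x$ in the relative interior of the face $I$. The map $(x',\lambda')\mapsto x'+E_I^T\lambda'$ is an affine bijection from $\{x':E_Ix'=\beta_I\}\times R^I$ onto $R^n$. For $(x',\lambda')$ near $(x,\lambda)$, the image projects to $x'$, and the value of $\Phi$ there is $Cx'+c+E_I^T\lambda'$.

Since (1) is nonsingular, $\Phi$ is affine and injective near $z$. Each zero therefore contributes $\pm1$ to the degree, and the number of zeros is odd. ☒

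## APPENDIX 2: COMPUTING A WHOLE PATH

We prove Theorem 2(a). The argument is the complementary pivoting of [12], with the ratio tests read from a list of faces.

For a set $I$ of rows, let $Z_I$ be the solution set of (3) with the perturbed $c$ and with $d'$ in place of $d$. Suppose that $Z_I$ is nonempty. By (G) its equations define a line. Also by (G), at most one further inequality is tight at any point of $Z_I$, and making it an equation gives a nonsingular system. So $Z_I$ is an interval of positive length, and exactly one further inequality is tight at each endpoint.

If $\theta$ is bounded on $Z_I$, so is $x$. So also is $\lambda$, because
$$F(x)\cdot(x^0-x)=\sum_{i\in I}\lambda_i\,(d_i'+\theta g_i-D_ix^0)$$
and the factor multiplying $\lambda_i$ is at least $\varepsilon^i$. Hence $Z_I$ is a segment, or a ray on which $\theta\to\infty$.

An endpoint with $\lambda_i=0$ is shared with $Z_{I\setminus\{i\}}$. One at which a new row $i$ is tight is shared with $Z_{I\cup\{i\}}$. This pairs off all endpoints except those with $\theta=0$. The latter correspond to the stationary points on $\{x:Dx\le d'\}$, and by Appendix 1 their number is odd. So some chain of intervals begins at $\theta=0$ and ends in a ray.

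If $I$ contains no row of $B$, then $\theta$ is absent from the equations. In that case $Z_I$ is a ray with $x$ constant, and the chain ends. Every other $I$ that occurs names a face of the simple polytope
$$\{(x,\theta):Dx\le d'+\theta g,\ 0\le\theta\le\omega\}$$
lying in a facet given by a row of $B$. Here $\omega$ exceeds the value of $\theta$ at every endpoint, since those values are bounded independently of $\omega$.

List the faces of these boundedly many $n$-dimensional facets, and of the facet $\theta=0$, as in Section 3. The bounding rows and the conditions $\lambda\ge0$ determine all the endpoints and their pairing. We can then follow every chain that begins at $\theta=0$, in $O(T_n(m))$ operations altogether.

Take a chain ending in a ray. Its endpoints are linear functions of $(c,d')$, and the direction of its ray does not depend on these data. Set $\varepsilon=\delta=0$. Consecutive endpoints still satisfy (3) for a common $I$, and the ray still satisfies (3). The first endpoint lies in $\mathcal X_0=\{x^0\}$. Linear interpolation gives a path. ☒

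## BIBLIOGRAPHY

1. ALDOUS, D., Minimization Algorithms and Random Walk on the d-Cube, *Annals of Probability* 11 (1983), 403–413.
2. AMENTA, N., and G. M. ZIEGLER, Deformed Products and Maximal Shadows of Polytopes, *Contemporary Mathematics* 223 (1999), 57–90.
3. BACH, E., Y. DISSER, S. HUIBERTS and N. MOSIS, An Unconditional Lower Bound for the Active-Set Method in Almost-Linear Programming, arXiv:2507.16648.
4. BEN-TAL, A., and A. NEMIROVSKI, On Polyhedral Approximations of the Second-Order Cone, *Mathematics of Operations Research* 26 (2001), 193–205.
5. CAO, M., and M. C. FERRIS, A Pivotal Method for Affine Variational Inequalities, *Mathematics of Operations Research* 21 (1996), 44–64.
6. CHAZELLE, B., An Optimal Convex Hull Algorithm in Any Fixed Dimension, *Discrete and Computational Geometry* 10 (1993), 377–409.
7. CHAZELLE, B., and J. MATOUŠEK, On Linear-Time Deterministic Algorithms for Optimization Problems in Fixed Dimension, *Journal of Algorithms* 21 (1996), 579–597.
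8. CHEN, X., and X. DENG, Matching Algorithmic Bounds for Finding a Brouwer Fixed Point, *Journal of the ACM* 55 (2008).
9. CHEN, X., X. DENG and S.-H. TENG, Settling the Complexity of Computing Two-Player Nash Equilibria, *Journal of the ACM* 56 (2009).
10. CLARKSON, K. L., New Applications of Random Sampling in Computational Geometry, *Discrete and Computational Geometry* 2 (1987), 195–222.
11. CLARKSON, K. L., Las Vegas Algorithms for Linear and Integer Programming When the Dimension Is Small, *Journal of the ACM* 42 (1995), 488–499.
12. EAVES, B. C., Computing Stationary Points, Technical Report, Department of Operations Research, Stanford University (1977).
13. EDELSBRUNNER, H., and E. P. MÜCKE, Simulation of Simplicity, *ACM Transactions on Graphics* 9 (1990), 66–104.
14. FEARNLEY, J., P. W. GOLDBERG, A. HOLLENDER and R. SAVANI, The Complexity of Computing KKT Solutions of Quadratic Programs, arXiv:2311.13738.
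15. FEARNLEY, J., S. GORDON, R. MEHTA and R. SAVANI, Unique End of Potential Line, *Journal of Computer and System Sciences* 114 (2020), 1–35.
16. KIM, Y., O. HUBER and M. C. FERRIS, A Structure-Preserving Pivotal Method for Affine Variational Inequalities, arXiv:1608.03491.
17. LO, C.-Y., J. MATOUŠEK and W. STEIGER, Algorithms for Ham-Sandwich Cuts, *Discrete and Computational Geometry* 11 (1994), 433–452.
18. MATOUŠEK, J., Approximations and Optimal Geometric Divide-and-Conquer, *Journal of Computer and System Sciences* 50 (1995), 203–208.
19. MEGIDDO, N., Linear Programming in Linear Time When the Dimension Is Fixed, *Journal of the ACM* 31 (1984), 114–127.
20. ROBINSON, S. M., Normal Maps Induced by Linear Transformations, *Mathematics of Operations Research* 17 (1992), 691–714.
21. SAVANI, R., and B. VON STENGEL, Hard-to-Solve Bimatrix Games, *Econometrica* 74 (2006), 397–429.
22. SEIDEL, R., The Upper Bound Theorem for Polytopes: An Easy Proof of Its Asymptotic Version, *Computational Geometry* 5 (1995), 115–116.
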